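\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Ps}{P_{\mathrm{succ}}}

\title{A Short Proof of Entanglement-Enabled Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
N\"otzel constructed a binary multiple-access channel whose two senders
reduce environmental noise by playing the CHSH game in every channel use. A
jammer, who sees the remaining noise but not the messages, may flip a
fraction $\Lambda$ of the bits. His main theorem states that, with
memoryless modulation and under the average error criterion, classically
correlated senders achieve a positive rate if and only if $\Lambda<1/4$,
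while entangled senders do so whenever $\Lambda<\sqrt2/4$.

We give a short and self-contained proof of this theorem. It uses no coding
theorem, no list decoding and no method of types. The receiver decodes to the
first message that fits his observation, and the jammer flips bits
independently until his budget is spent. Chebyshev's inequality is the only
tail bound that we quote.
\end{abstract}

\section{Introduction}
How much information theory does it take to show that entanglement can turn
a useless classical channel into a useful one?

That entanglement between the senders can enlarge the rate region of a
classical network was shown for interference channels in \cite{quek-shor}
and for multiple-access channels in \cite{leditzky}. More recently, unbounded
multiplicative gains were found for multiple-access channels with causal
state information \cite{yao-jafar}. The subject of this work is the
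separation of N\"otzel \cite{noetzel}, in which the unassisted rate region
is a single point and the assisted one is not.

His channel is built from the game of Clauser, Horne, Shimony and Holt
(CHSH) \cite{chsh}. Two senders, Alice and Bob, play one round per channel
use. The receiver, Charlie, obtains the sum of their input bits, flipped if
the round was lost. A jammer, James, learns which rounds were lost and may
flip a further fraction $\Lambda$ of the bits. If a round is lost with
probability $\nu<\frac12$, one expects communication to break down when
$\nu+\Lambda$ reaches $\frac12$. The best classical and quantum values of
$\nu$ then give the thresholds $\frac14$ and $\frac{\sqrt2}{4}$.

The proof in \cite{noetzel} has two substantial parts. Positive rates are
obtained from the theorem of Csisz\'ar and Narayan on arbitrarily varying
channels with state constraints \cite[Theorem 3]{csiszar-narayan}, after
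computing the symmetrizers of the channel. The converse uses a non-causal
jammer who reshapes the distribution of the noise type class by type class,
followed by the capacity formula of the multiple-access channel. For
additive noise, the theorem of Csisz\'ar and Narayan can be replaced by the
results of Langberg \cite{langberg}, Guruswami and Smith
\cite{guruswami-smith} or Kosut and Kliewer \cite{kosut-kliewer}. We compare
these routes with ours in the appendix.

We replace each part by one inequality with a proof of a few lines. For the
direct part we let Charlie output the \emph{first} message that is
consistent with what he receives. A code word can then be disturbed only by
earlier ones. When the words are drawn one after another, a single
exponential moment therefore controls all noise patterns at once. For the
converse we let James toss independent coins that make the noise almost
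uniform, and we count the points in the decoding sets.

The ingredients have a history. Removing from each decoding set all the
earlier ones is the device of Feinstein \cite{feinstein}. Exponential moments
for successively drawn code words go back to Dobrushin and Stambler
\cite{dobrushin-stambler}, and appear in \cite[Lemma A1]{csiszar-narayan} and
\cite[Lemma 2]{kosut-kliewer}. Independent jamming slightly below the power
constraint is a standard converse technique \cite{csiszar-narayan-random},
and the idea of flipping only where the noise takes its more likely value is
from \cite{noetzel}. The analysis of the CHSH game is textbook material (see
for example \cite[Proposition 1]{yao-jafar}). Our contribution is to combine
these into a proof that needs nothing else.

\section{Notation and Definitions}
Addition modulo two is written $\oplus$ and acts component-wise on strings.
The number of ones in $w^n\in\{0,1\}^n$ is $|w^n|$. For
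$E\subset\{0,1\}^n$ we set $a^n\oplus E:=\{a^n\oplus w^n:w^n\in E\}$.
Logarithms have base $2$, and $h$ is the binary entropy.

The following definitions spell out \cite[Definitions 1--4 and 7--9]{noetzel}
for the channel $\mathcal N$ of \cite[Remark 4]{noetzel}.

\begin{definition}[Modulation]
A modulation $Q$ is a conditional distribution $q(\alpha,\beta|x,y)$, where
$\alpha,\beta,x,y$ are bits. It is \emph{deterministic} if $\alpha$ is a
function of $x$ and $\beta$ is a function of $y$. It is \emph{local} if
\[
q(\alpha,\beta|x,y)=\sum_\lambda p(\lambda)\,q_1(\alpha|\lambda,x)\,
q_2(\beta|\lambda,y)
\]
for a distribution $p$ and conditional distributions $q_1,q_2$. It is
\emph{quantum} if
$q(\alpha,\beta|x,y)=\tr(\Psi\,M_{A,x,\alpha}\otimes M_{B,y,\beta})$ for a
bipartite state $\Psi$ and local measurements $M_{A,x}$ and $M_{B,y}$.
\end{definition}

\begin{definition}[The channel $\mathcal N$]
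In channel use $i$, the environment draws independent uniform bits
$x_i,y_i$, and the modulation produces $(\alpha_i,\beta_i)$ according to
$q(\cdot,\cdot|x_i,y_i)$. This happens independently for each $i$, and
independently of the messages. We set
\[
z_i:=x_iy_i\oplus\alpha_i\oplus\beta_i,\qquad \nu(Q):=\Prob(z_i=1).
\]
If Alice sends $a^n$, Bob sends $b^n$ and James sends $s^n$, then Charlie
receives
\begin{equation}\label{eq:channel}
c^n=a^n\oplus b^n\oplus z^n\oplus s^n.
\end{equation}
A jamming strategy is a conditional distribution of $s^n$ given
$(x_iy_i,\alpha_i,\beta_i)_{i=1}^n$. It is \emph{admissible} under the power
constraint $\Lambda\in[0,1]$ if $|s^n|\leq n\Lambda$ always holds.
\end{definition}

\begin{definition}[Code]
A code of block length $n$ consists of a modulation $Q$, words
$a^n_1,\ldots,a^n_U$ and $b^n_1,\ldots,b^n_V$ in $\{0,1\}^n$, and pairwise
disjoint decoding sets $D_{u,v}\subset\{0,1\}^n$. Its success probability is
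\[
\Ps:=\min\frac{1}{UV}\sum_{u,v}
\Prob(a^n_u\oplus b^n_v\oplus z^n\oplus s^n\in D_{u,v}),
\]
where the minimum is over all admissible jamming strategies.
\end{definition}

\begin{definition}[Rate regions]
A pair $(R_A,R_B)$ of non-negative numbers is achievable if there is a
sequence of codes with $\Ps\to1$, $\liminf_n\frac1n\log U_n\geq R_A$ and
$\liminf_n\frac1n\log V_n\geq R_B$. The closed convex hulls of the sets of
pairs achievable with deterministic, local and quantum modulations are
denoted $\mathcal R_d(\mathcal N,\Lambda)$,
$\mathcal R_r(\mathcal N,\Lambda)$ and $\mathcal R_e(\mathcal N,\Lambda)$,
respectively.
\end{definition}

Thus the $z_i$ are i.i.d., James knows them and the code, and the total
noise $z^n\oplus s^n$ is independent of the messages. Note also that
$(0,0)\in\mathcal R_d\subset\mathcal R_r$.

\section{Results and Proof of Main Result}
We prove the main result of \cite{noetzel}.

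\begin{theorem}[{\cite[Theorem 5]{noetzel}}]\label{thm:main}
Let $\Lambda\in[0,1]$.
\begin{enumerate}
\item If $\Lambda\geq\frac14$, then
$\mathcal R_d(\mathcal N,\Lambda)=\mathcal R_r(\mathcal N,\Lambda)=\{(0,0)\}$.
\item If $\Lambda<\frac14$, then neither $\mathcal R_d(\mathcal N,\Lambda)$
nor $\mathcal R_r(\mathcal N,\Lambda)$ equals $\{(0,0)\}$.
\item If $\Lambda<\frac{\sqrt2}{4}$, then
$\mathcal R_e(\mathcal N,\Lambda)\neq\{(0,0)\}$.
\end{enumerate}
\end{theorem}

Three auxiliary statements are needed, all proven in
Section~\ref{sec:proofs}. The first one recalls the values of the CHSH game.

\begin{lemma}[Modulation]\label{lem:chsh}
Every local modulation has $|\nu(Q)-\frac12|\leq\frac14$. There is a
deterministic modulation with $\nu(Q)=\frac14$, and a quantum one with
$\nu(Q)=\frac12-\frac{\sqrt2}{4}$.
\end{lemma}

The second one applies when James can afford to remove the bias of the noise.

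\begin{lemma}[Jamming]\label{lem:jam}
Let $\Lambda>0$ and $0<\delta<1$. Every code whose modulation obeys
$|\nu(Q)-\frac12|\leq\Lambda$ satisfies
\begin{equation}\label{eq:jam}
\Ps\leq\frac{(1+\delta)^n}{UV}+\frac{1}{\delta^2\Lambda n}.
\end{equation}
\end{lemma}

Statement 1) of Theorem~\ref{thm:main} follows. Let $\Lambda\geq\frac14$,
and take a sequence of codes with local modulations, which may depend on
$n$, at rates with $R_A+R_B>0$. Fix $\delta\in(0,1)$ with
$\log(1+\delta)<R_A+R_B$. By Lemma~\ref{lem:chsh}, the bound \eqref{eq:jam}
applies to each of the codes, and both of its terms tend to zero. Hence only
$(0,0)$ is achievable.

The third statement provides one code that withstands every noise pattern
from a given set.

\begin{lemma}[Coding]\label{lem:code}
Let $E\subset\{0,1\}^n$ be non-empty and $U\in\mathbb N$. There are words
$a^n_1,\ldots,a^n_U$ and pairwise disjoint sets $D_1,\ldots,D_U$ such that,
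for every $w^n\in E$,
\begin{equation}\label{eq:code}
\frac1U\,\bigl|\{u:a^n_u\oplus w^n\notin D_u\}\bigr|
\leq\frac nU+\frac{2U|E|}{2^n}.
\end{equation}
\end{lemma}

To prove statements 2) and 3), let $Q$ be any modulation for which
$\nu:=\nu(Q)$ satisfies $\nu+\Lambda<\frac12$, and let
\begin{equation}\label{eq:rate}
0<R<1-h(\nu+\Lambda).
\end{equation}
Choose $p\in(\nu+\Lambda,\frac12)$ with $R<1-h(p)$, and set
$E:=\{w^n:|w^n|\leq np\}$. Under $n$ tosses of a coin that shows $1$ with
probability $p$, each point of $E$ has probability at least
$p^{np}(1-p)^{n(1-p)}=2^{-nh(p)}$. Hence $|E|\leq2^{nh(p)}$.

Let Bob send the all-zero word, so that $V=1$. Let Alice and Charlie use the
code of Lemma~\ref{lem:code} with $U=\lceil2^{nR}\rceil$. If
$|z^n|\leq n(p-\Lambda)$, then $w^n:=z^n\oplus s^n$ lies in $E$, whatever
James does. Since $w^n$ is independent of the message, we may average
\eqref{eq:code} over it and get
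\[
1-\Ps\leq\Prob\bigl(|z^n|>n(p-\Lambda)\bigr)+\frac nU
+\frac{2U}{2^{n(1-h(p))}}.
\]
The first term tends to zero by Chebyshev's inequality, as $p-\Lambda>\nu$.
The other two do so because $0<R<1-h(p)$. Thus $(R,0)$ is achievable.

By Lemma~\ref{lem:chsh}, the condition $\nu+\Lambda<\frac12$ is met by a
deterministic modulation if $\Lambda<\frac14$, and by a quantum modulation if
$\Lambda<\frac{\sqrt2}{4}$. This proves statements 2) and 3).

\begin{remark}
Nothing is lost in the rates: \eqref{eq:rate} gives those of
\cite[Lemmas 10 and 12]{noetzel}. In statement 1) we obtain $\Ps\to0$ at all
positive rates, and the jammer constructed below is causal, a possibility
that was anticipated but not proven in \cite{noetzel}. The exact capacity of
the auxiliary single-sender channel in \cite[Theorem 8]{noetzel} is not
needed, and we do not rederive its upper bound.
\end{remark}

\section{Proofs of Auxiliary Statements}\label{sec:proofs}

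\begin{IEEEproof}[Proof of Lemma \ref{lem:chsh}]
For a deterministic modulation, add the four bits
$xy\oplus\alpha(x)\oplus\beta(y)$ modulo two. Each $\alpha(x)$ and each
$\beta(y)$ occurs twice, so the sum is $1$. Hence one or three of these bits
equal $1$, and $\nu(Q)\in\{\frac14,\frac34\}$. The choice $\alpha=\beta=0$
gives $\frac14$. A local modulation is a mixture of deterministic ones and
$\nu$ is affine in $Q$, which proves the first claim.

For the quantum modulation, let $e_0,e_1$ be the standard basis of
$\mathbb C^2$ and put
\[
\psi:=\tfrac{1}{\sqrt2}(e_0\otimes e_0+e_1\otimes e_1),\quad
f_\theta:=\cos\theta\,e_0+\sin\theta\,e_1.
\]
Then $\langle f_\theta\otimes f_\tau,\psi\rangle=\cos(\theta-\tau)/\sqrt2$.
Sharing $\psi$, Alice measures in the basis
$(f_{\theta_x},f_{\theta_x+\pi/2})$ and Bob in the basis
$(f_{\tau_y},f_{\tau_y+\pi/2})$, with $\theta_0=0$, $\theta_1=\frac\pi4$,
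$\tau_0=\frac\pi8$ and $\tau_1=-\frac\pi8$. Their outcomes agree with
probability $\cos^2(\theta_x-\tau_y)$. The angle $|\theta_x-\tau_y|$ is
$\frac\pi8$ if $xy=0$ and $\frac{3\pi}{8}$ if $xy=1$. In both cases
$\alpha\oplus\beta\neq xy$ has probability
$\sin^2\frac\pi8=\frac12-\frac{\sqrt2}{4}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:jam}]
Let $d:=|\nu(Q)-\frac12|$, and let $t$ be a bit with
$\Prob(z_i=t)=\frac12+d$. Independently for each $i$, James sets $r_i=1$
with probability $(1-\delta)d/(\frac12+d)$ if $z_i=t$. In all other cases he
sets $r_i=0$. The pairs $(z_i,r_i)$ are i.i.d., with
\[
\Prob(r_i=1)=(1-\delta)d,\qquad
\Prob(z_i\oplus r_i=t)=\tfrac12+\delta d.
\]
Since $d\leq\frac12$, no value of $z^n\oplus r^n$ has probability above
$(1+\delta)^n2^{-n}$. The decoding sets contain at most $2^n$ points in
total, so
\begin{equation}\label{eq:count}
\sum_{u,v}\Prob(a^n_u\oplus b^n_v\oplus z^n\oplus r^n\in D_{u,v})
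\leq(1+\delta)^n.
\end{equation}
James now sends the string $s^n$ obtained from $r^n$ by turning all ones
after the first $\lfloor n\Lambda\rfloor$ into zeros. This is admissible, and
$s^n\neq r^n$ only if $|r^n|>n\Lambda$. The binomial variable $|r^n|$ has
mean at most $(1-\delta)n\Lambda$ and variance at most $n\Lambda$. By
Chebyshev's inequality,
\[
\Prob(s^n\neq r^n)\leq\frac{n\Lambda}{(\delta n\Lambda)^2}
=\frac{1}{\delta^2\Lambda n}.
\]
Replacing $r^n$ by $s^n$ raises each of the $UV$ terms in \eqref{eq:count}
by at most this amount, which gives \eqref{eq:jam}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:code}]
Draw $a^n_1,\ldots,a^n_U$ independently and uniformly from $\{0,1\}^n$, and
define
\[
F_u:=\bigcup_{k<u}(a^n_k\oplus E),\qquad
D_u:=(a^n_u\oplus E)\setminus F_u.
\]
The sets $D_u$ are pairwise disjoint. Fix $w^n\in E$, and let $X_u$ be the
indicator of the event $a^n_u\oplus w^n\in F_u$. The number of messages with
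$a^n_u\oplus w^n\notin D_u$ is then $N(w^n):=X_1+\ldots+X_U$.

The words $a^n_1,\ldots,a^n_{u-1}$ determine $X_1,\ldots,X_{u-1}$ and the set
$F_u$, which has at most $U|E|$ elements. Given these words,
$a^n_u\oplus w^n$ is uniformly distributed. With $\gamma:=U|E|2^{-n}$ we
therefore have
\[
\Exp\bigl[2^{X_u}\,\big|\,a^n_1,\ldots,a^n_{u-1}\bigr]
\leq1+\gamma\leq2^{2\gamma}.
\]
Applying this for $u=U,\ldots,1$ in turn and summing over $w^n$ yields
\[
\Exp\sum_{w^n\in E}2^{N(w^n)}\leq|E|\,2^{2\gamma U}\leq2^{n+2\gamma U}.
\]
For some choice of the words the sum is at most its expectation. For that
choice, $N(w^n)\leq n+2\gamma U$ holds for all $w^n\in E$ simultaneously.
This is \eqref{eq:code}.
\end{IEEEproof}

\section{Conclusion}
The separation of \cite{noetzel} comes down to a comparison of the jammer's
budget with the bias that the senders attain in the CHSH game. Each direction
of this comparison follows from one elementary inequality, so the result can
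be understood without the general theory of arbitrarily varying channels.

\section{Appendix}
\subsection{On the relation of Lemma \ref{lem:code} to earlier work}
That the rate $1-h(p)$ is achievable under average error, when an adversary
who does not see the message flips a fraction $p<\frac12$ of the bits, is due
to Csisz\'ar and Narayan \cite{csiszar-narayan}. Their proof covers general
channels and rests on the method of types. Langberg \cite{langberg} analysed
nearest-neighbour decoding of a random code, using a list-size bound and Vu's
concentration inequality for non-Lipschitz functions. Guruswami and Smith
\cite[Section 4]{guruswami-smith} gave a modular proof from two existence
results, one for linear list-decodable codes and one for algebraic
manipulation detection codes.

The closest argument known to us is that of Kosut and Kliewer
\cite[Theorem 1]{kosut-kliewer}, whose general one-shot bound also yields an
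estimate comparable to \eqref{eq:code}. Their decoder tests each code word
against all others. The proof accordingly treats earlier and later words
separately, truncates the resulting error terms, and applies a
Chernoff-type bound to three families of bad events. In
Lemma~\ref{lem:code}, later words cannot cause an error because of the
decoder, and no truncation is needed because the noise is additive. What
remains is a single expectation.

\end{document}
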